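# Iterated Non-Expansive Networks: Exponential Fast-Forwarding and Verification in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the system $x_{k+1}=f(x_k)$ on $[0,1]^d$, with $d$ fixed, when $f$ does not increase Euclidean distances. The main example is a ReLU network whose weight matrices have spectral norm at most $1$. We prove that every such system can be fast-forwarded exponentially. From $\mathrm{poly}(\log T,1/\varepsilon)$ evaluations of $f$, and in polynomial time, one can predict within $\varepsilon$ the state of every trajectory at every time up to $T$. We assume no smoothness, contraction rate or convergence.

Three further results follow or complement this one. First, reachability with an inverse-polynomial margin is in PTIME for non-expansive ReLU networks of any depth and hidden width, whether the time bound is unary, binary or absent. This answers a question of Bournez, Cohen and Wurm, whose unrestricted problem is NP-complete, NEXP-complete and undecidable in these three cases. Second, the bounded-time result extends to smooth activations and to the continuous flow of monotone Neural ODEs. Third, the hypotheses are needed. Undecidability returns if the margin is removed or the Lipschitz constant may exceed $1$ by any amount, and an exponentially small margin makes the bounded-time problem PSPACE-complete.

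## 1 Introduction

Let $X=[0,1]^d$. Our subject is the system
$$x_{k+1}=f(x_k),\qquad x_0\in X,\qquad \|f(x)-f(y)\|\le\|x-y\|,$$
where the norm is Euclidean. Examples include weight-tied networks under spectral normalization, cyclic projections onto convex sets, and projected gradient descent on a smooth convex function with the usual step size. We ask whether $x_T$ can be found without running $T$ steps, and how hard it is to decide whether a trajectory ever approaches a given region.

**The collapse.** Bournez, Cohen and Wurm (2026) show that reachability for iterated ReLU networks of width $4$ is NP-complete, NEXP-complete or undecidable, according as the time bound is unary, binary or absent. They conclude that tractability must come from a further restriction. In their third open problem they propose non-expansiveness, and expect it to remove the two upper levels.

For exact reachability it does not. With a margin, which they also use for smooth activations, all three levels fall to polynomial time. The cause is a general theorem about non-expansive maps, in which $f$ is only a black box.

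**The obstacle, informally.** A non-expansive map does not amplify errors, but errors still add up. If we tabulate $f$ on a grid and square the table repeatedly, the error doubles each time, so the grid needs mesh $\varepsilon/T$. Nor can we wait for convergence. A trajectory may rotate exponentially many times while a nonlinear drift of order $1/T$ per step decides where it ends.

We square convex sets instead of tables. With one extra coordinate, averages of trajectories become legitimate trajectories of a convex relation. Averaging a trajectory over its own near-returns moves it into a roughly symmetric part of that relation. Such a set can be approximated by a polytope with few vertices, at the cost of shrinking it by a factor $1-\beta$. Shrinking commutes with composition, so this cost is paid once per squaring and is never doubled.

**Four theorems.** Section 2 gives the precise statements.

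- **(Th. 1) Fast-forwarding.** All trajectories of a non-expansive map can be predicted up to time $T$ in time $\mathrm{poly}(\log T,1/\varepsilon)$.
- **(Th. 2) Verification.** Robust reachability for non-expansive ReLU networks is in PTIME, even with no time bound.
- **(Th. 3) Smooth activations and Neural ODEs.** With a binary time bound, the same holds for other activations and for continuous flows.
- **(Th. 4) Sharpness.** The margin, its size and the Lipschitz bound are all essential, and the exponent must grow with $d$.

**Positioning.** Table 1 compares the results. For binary $T$, simulation with rounding places robust reachability in PSPACE. We know of no better earlier bound, and of no complexity bound for unbounded time.

Asarin and Bouajjani (2001) obtain decidability for systems whose reachability relation is stable under noise at every step. Blanc and Bournez (2023) and Blanc (2026) relate the quantitative version to PSPACE. Non-expansive maps, even the identity, need not have this stability. Varonka and Watanabe (2025) decide cases of exact reachability for Bellman operators. The expressive power of spectrally normalized networks is studied by Goujon (2026).

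Approximate fixed points of non-expansive maps can be found in polynomial time (Huang, Khachiyan and Sikorski, 1999; see Daskalakis, Farina and Zhang, 2026, for other norms). A fixed point does not locate a given trajectory. Limit sets and time averages are described by Dafermos and Slemrod (1973) and Baillon (1975), but those results are asymptotic.

| | dynamics | question | complexity |
|---|---|---|---|
| Bournez–Cohen–Wurm | ReLU, width 4 | exact reachability | NP / NEXP / RE-complete |
| Blanc–Bournez | polynomially robust to noise | reachability | PSPACE |
| Huang–Khachiyan–Sikorski | non-expansive | an approximate fixed point | polynomial |
| **this paper, Th. 1** | non-expansive | the state at time $T$ | **polynomial in $\log T$, $1/\varepsilon$** |
| **this paper, Th. 2** | non-expansive ReLU | robust reachability, any time bound or none | **PTIME** |

*Table 1: Positioning. The dimension is fixed in the last two rows.*

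Several of our tools are borrowed. The extra coordinate is a form of the convex representation of monotone operators (Fitzpatrick, 1988). Viewing a trajectory as the solution of a convex problem goes back to Brezis and Ekeland (1976). Alternating squaring with sparsification is familiar for linear operators (Peng and Spielman, 2014), and our sparsifier is an $\varepsilon$-kernel in the sense of Agarwal, Har-Peled and Varadarajan (2004). The term "fast-forwarding" comes from quantum simulation (Atia and Aharonov, 2017). The new ingredient is the symmetric part of the convex relation, with the proofs that it captures all long trajectories and can be learned from few evaluations.

## 2 Model, problems, and statements

### 2.1 Maps, networks, and reachability

A map $f\colon X\to X$ is *non-expansive* if it is $1$-Lipschitz in the Euclidean norm. Its $t$-th iterate is $f^{[t]}$. An *oracle* for $f$ takes a rational $z\in X$ and a precision $\rho\le 1/2$. It returns a point of $X$, of bit length $O(\log(1/\rho))$, within $\rho$ of $f(z)$.

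The state dimension $d$ is fixed. Constants in $O(\cdot)$ and degrees of polynomials may depend on $d$, except that the constant in the exponent $O(d^2)$ is absolute.

Networks have rational weights and arbitrary depth and hidden width. We write $|N|$ for the bit length of $N$. A ReLU network is *normalized* if every weight matrix has spectral norm at most $1$. Normalized networks are non-expansive. Our algorithms need only the promise that $N\colon X\to X$ is non-expansive.

**Definition (robust reachability, after Bournez, Cohen and Wurm).** The input is a network $N\colon X\to X$, nonempty polytopes $\mathrm{Init},\mathrm{Acc}\subseteq X$ given by rational inequalities, a margin $\delta=1/k$ with $k\in\mathbb N$, and a bound $T\in\mathbb N\cup\{\infty\}$. The answer must be

- YES if $\mathrm{dist}(N^{[t]}(x),\mathrm{Acc})\le\delta$ for some $x\in\mathrm{Init}$ and some integer $0\le t\le T$;
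- NO if this distance exceeds $2\delta$ for all such $x$ and $t$.

The margin is *unary* or *binary* according to how $k$ is written. *Exact* reachability asks whether $N^{[t]}(x)\in\mathrm{Acc}$ for some such $x$ and $t$.

### 2.2 Fast-forwarding non-expansive maps

**Theorem 1 (Fast-forwarding).** *There is a deterministic algorithm that takes an oracle for a non-expansive $f\colon X\to X$ and integers $T,1/\varepsilon\ge2$, and builds a data structure in time $\mathrm{poly}(\log T,1/\varepsilon)$, such that:*

*(i) it makes $O\big((\log_2 T/\varepsilon)^{O(d^2)}\big)$ oracle calls, each with $\rho=\Omega(\varepsilon^2/(T\log T))$;*

*(ii) for any rational $x\in X$ and any $t\le T$, a point within $\varepsilon$ of $f^{[t]}(x)$ can be computed from the data structure in polynomial time, with no further call.*

**Corollary (Few samples determine all long trajectories).** *For every non-expansive $f$, there is a set of $\mathrm{poly}(\log T,1/\varepsilon)$ points such that every non-expansive $g\colon X\to X$ agreeing with $f$ on this set satisfies $\|g^{[t]}(x)-f^{[t]}(x)\|\le2\varepsilon$ for all $x\in X$ and $t\le T$.*

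*Proof.* Take the query points. The oracle answers are valid for $g$ as well, so one data structure predicts both maps. Continuity extends the bound to irrational $x$. ∎

### 2.3 Verification in polynomial time

**Theorem 2 (Collapse of the verification spectrum).** *Robust reachability with a unary margin is in PTIME for non-expansive ReLU networks, whether $T$ is unary, binary or infinite.*

### 2.4 Smooth activations and continuous flows

Call an activation *admissible* if it is Lipschitz and can be evaluated within $2^{-m}$ in time polynomial in $m$ and the bit length of the argument. ReLU, tanh, sigmoid, softplus, ELU, GELU and Swish are admissible.

**Theorem 3.** *Fix an admissible activation. Robust reachability with a unary margin and binary $T$ is in PTIME for:*

*(i) non-expansive networks with this activation;*

*(ii) the flow of $\dot\xi=v(\xi)$ over real times $t\in[0,T]$, where $v$ is a network with this activation, the flow maps $X$ into $X$, and $\langle v(x)-v(y),x-y\rangle\le0$ on $X$.*

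### 2.5 Sharpness

**Theorem 4.**

*(i) (No margin.) Exact reachability for normalized ReLU networks of width $5$ is NEXP-hard for binary $T$ and undecidable for $T=\infty$, even if the network is $\frac12$-Lipschitz.*

*(ii) (Slight expansion.) There is a dimension $d$ such that, for every rational $\gamma>0$, robust reachability with $\delta=1/4$ and $T=\infty$ is undecidable for a fixed ReLU network whose spectral norms have product at most $1+\gamma$.*

*(iii) (Binary margin.) For $d=10$, robust reachability for normalized ReLU networks with binary $T$ and binary margin is PSPACE-complete.*

*(iv) (Dimension.) For even $d$, there are arbitrarily small $\varepsilon$ and horizons $T=\Theta(\varepsilon^{-d/4})$ for which every deterministic algorithm achieving Theorem 1(ii) needs $T$ oracle calls.*

Theorem 4 is proved in Appendix D.

## 3 Proof sketch of Theorem 1

Let $1/\eta\ge2$ be an integer and let $\Gamma=\eta\mathbb Z^d\cap X$. Write $[x]\in\Gamma$ for $x$ rounded down in each coordinate. The data structure consists of one table for each power of two.

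**Proposition 5 (Jump tables).** *Let $s=2^j$. In time $\mathrm{poly}(j,1/\eta)$, with $O\big(((j+1)/\eta)^{O(d^2)}\big)$ oracle calls at precision $\eta/s$, one can compute a relation $R_s\subseteq\Gamma\times\Gamma$ such that:*

*(a) $([x],[f^{[s]}(x)])\in R_s$ for every $x\in f^{[s-1]}(X)$;*

*(b) $\|b-b'\|^2\le\|a-a'\|^2+O(\eta)$ for all $(a,b),(a',b')\in R_s$.*

We outline the construction here and prove the proposition in Appendix B.

**Stage 1: a convex relation.** For $x,y\in\mathbb R^d$ and $r\in\mathbb R$, put
$$\ell(x,y)=(x,\,y,\,\|x\|^2-\|y\|^2),\qquad \mathrm{gap}(x,y,r)=r-\|x\|^2+\|y\|^2 .$$
The parallelogram law gives
$$\mathrm{gap}\Big(\frac{\ell(x,y)+\ell(x',y')}2\Big)=\frac{\|x-x'\|^2-\|y-y'\|^2}4. \tag{1}$$
So if the gap is almost nonnegative on a convex set, the pairs $(x,y)$ with $\ell(x,y)$ near that set satisfy (b). Triples compose by
$$(x,y,r)\cdot(y,z,r')=(x,z,r+r').$$
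Gaps add under composition, and $\ell(x,y)\cdot\ell(y,z)=\ell(x,z)$. For sets, $A\cdot B$ consists of all defined products, and $A^s$ is the $s$-fold product. Products of convex sets are convex.

**Stage 2: the core.** We do not try to learn the whole convex hull of the triples $\ell(x,f(x))$. Its *core* consists of the triples that can appear with a prescribed weight $\theta=\eta^{O(d)}$ in a mixture equal to some $(m,m,0)$. The core is roughly symmetric, so cutting planes can learn it with few queries. After averaging over near-returns, every step of a trajectory that has already run for $s-1$ steps lies in the core.

**Stage 3: squaring.** We square the learned polytope $j$ times, each time replacing the result by a slightly smaller polytope with few vertices. The table $R_s$ lists the pairs $(a,b)$ for which $\ell(a,b)$ is close to the final polytope.

**Proof of Theorem 1 from Proposition 5.** Let $L=\lfloor\log_2T\rfloor$ and compute $R_{2^j}$ for $0\le j\le L$. Every $t$ with $1\le t\le T$ can be written as $\sum_{j=0}^Jc_j2^j$ with $c_j\in\{1,2\}$ and $J\le L$. This splits $t$ into $q\le2L+2$ powers of two $s_1\le\dots\le s_q$. Their partial sums $t_i$ satisfy $t_{i-1}\ge s_i-1$. For $t=0$ take $q=0$.

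A *chain of duration $t$* is a sequence $a_0,\dots,a_q$ with $(a_{i-1},a_i)\in R_{s_i}$ for all $i$. By (a), the points $[f^{[t_i]}(x)]$ form a chain. By (b), every other chain starting at $[x]$ satisfies
$$\|a_q-[f^{[t]}(x)]\|^2=O(q\eta).$$
Choose $\eta=\Theta(\varepsilon^2/L)$ with a small enough constant, so that in particular $\sqrt d\,\eta\le\varepsilon$. Then

> $(*)$ for every $x\in X$ and $t\le T$, there is a chain of duration $t$ from $[x]$, and every such chain ends within $\varepsilon$ of $f^{[t]}(x)$.

A graph search finds a chain in polynomial time. ∎

## 4 Verification of iterated non-expansive networks

### 4.1 Proof of Theorem 2 for finite $T$

Build the tables with $\varepsilon=\delta/4$. Accept if some chain of duration at most $T$ starts within $\varepsilon$ of Init and ends within $3\delta/2$ of Acc.

This is a shortest-path problem on the nodes $(j,a)$, with $0\le j\le L+1$ and $a\in\Gamma$. There is an arc from $(j,a)$ to $(j+1,b)$ of length $2^j$ if $(a,b)\in R_{2^j}$, and one of length $2^{j+1}$ if $(a,b)\in R_{2^j}\circ R_{2^j}$. Paths start in layer $0$ and may end in any layer. Distances to Init and Acc are compared with the thresholds by (F1) of Appendix A.

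By $(*)$, the algorithm accepts whenever a trajectory from Init comes within $5\delta/4$ of Acc by time $T$. Conversely, suppose it accepts a chain of duration $t$ from $a$ to $b$. Pick $x\in\mathrm{Init}$ within $\varepsilon$ of $a$. By $(*)$ and non-expansiveness, $\|N^{[t]}(x)-b\|\le2\varepsilon$. Hence $N^{[t]}(x)$ is within $2\delta$ of Acc, and the instance is not a NO instance. ∎

### 4.2 Proof of Theorem 2 with no time bound

Here we use that ReLU networks are piecewise affine with rational coefficients.

**Proposition 6 (Exponential horizon).** *For a non-expansive ReLU network $N$ and $0<\delta\le1$, there is an integer $T^*=2^{\mathrm{poly}(|N|,1/\delta)}$ with the following property. For all $x\in X$ and $t\ge0$, some $t'\le T^*$ satisfies $\|N^{[t]}(x)-N^{[t']}(x)\|\le\delta$. The polynomial depends only on $d$.*

Appendix C proves this. Every trajectory has a long visit near one polytope on which $N$ is an isometry. If the visit is long enough, the trajectory stays forever close to an exact orbit inside that polytope.

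Apply the proposition with $\delta/4$ and run Section 4.1 with bound $T^*$, which has polynomially many bits. On a YES instance, some trajectory comes within $5\delta/4$ of Acc by time $T^*$, so the algorithm accepts. It rejects NO instances as before. ∎

## 5 Smooth activations and Neural ODEs

**Proof of Theorem 3(i).** Section 4.1 uses $N$ only through an oracle. With an admissible activation, rounding errors grow by a factor at most $2^{\mathrm{poly}(|N|)}$ during one evaluation of $N$. The oracle therefore runs in polynomial time.

**Proof of Theorem 3(ii).** Two solutions satisfy $\frac{d}{dt}\|\xi-\xi'\|^2\le0$, so the time-$h$ map $f$ is non-expansive. Let $\Lambda=2^{\mathrm{poly}(|v|)}$ bound both $\|v\|$ and the Lipschitz constant of $v$ on $X$. Then
$$\|f(z)-z-hv(z)\|\le\Lambda^2h^2 .$$
For $T/h$ steps, Theorem 1 asks for precision $\Omega\big(\delta^2h/(T\log(T/h))\big)$.

Take $h=2^{-m}$ with $m$ a large enough polynomial in the input size. Then $\Lambda^2h^2$ is less than half the required precision, so one Euler step, rounded and clamped to $X$, serves as the oracle. We also have $\Lambda h\le\delta/4$, so a solution moves by at most $\delta/4$ between multiples of $h$. Section 4.1 now applies. ∎

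## 6 Discussion and open problems

**What has been shown.** In fixed dimension, the long-term behavior of a non-expansive map is determined, up to $\varepsilon$, by polylogarithmically many samples, and it can be computed from them efficiently. Universal computation survives spectral normalization, but only at vanishing scales. An arbitrarily small expansion brings it back to a visible scale.

**Practical reading.** For normalized networks with a small state, the cost of certification with a margin is polynomial in the depth, the hidden width and the logarithm of the horizon. The exponent is large, and we do not propose the algorithm as a practical verifier.

**Open problems.** (i) The exponent in the query complexity lies between $\Omega(d)$ and $O(d^2)$. (ii) Identity (1) is Euclidean, and we do not know whether Theorem 1 holds for every norm. (iii) Theorem 3 requires a time bound. Removing it calls for an analogue of Proposition 6.

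## A Notation and preliminaries

We write $\mathbb B$ for the closed Euclidean unit ball. *Clamping* is the projection onto $X$. It is non-expansive, and it is computed coordinatewise by the normalized network $1-\mathrm{ReLU}(1-\mathrm{ReLU}(\cdot))$. We extend $f$ to $\mathbb R^d$ by clamping its argument. By Brouwer's theorem, $f$ has a fixed point in $X$.

A convex set $A$ is *$\kappa$-balanced at $c$* if $c\in A$ and $c-\kappa(A-c)\subseteq A$. We use three standard facts, always in fixed dimension.

**(F1)** Vertices, faces, intersections, projections and centroids of rational polytopes are computable in polynomial time. So is a minimizer of a rational quadratic function on such a polytope. Indeed, a minimizer lying in a face of least dimension is the unique critical point on the affine hull of that face.

**(F2)** (Minkowski–Radon.) A convex body of dimension $d$ is $1/d$-balanced at its centroid.

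**(F3)** (Schrijver, 1986, Chapter 10.) A polytope defined by inequalities of bit length at most $b$ has vertices of bit length $\mathrm{poly}(b)$, and conversely, however many there are. If a system of such inequalities is feasible, a point violating each by at most $\omega$ is within $2^{\mathrm{poly}(b)}\omega$ of a solution. The last statement is Hoffman's bound.

## B Full proof of Proposition 5

Set $n=2d+1$ and
$$\rho=\frac\eta s,\qquad\theta=\frac{\eta}{4d|\Gamma|},\qquad\kappa=\frac{\theta}{d+1},\qquad\beta=\frac{\eta}{2j+1}.$$
Of these parameters, only $\rho$ is exponentially small in $j$. In $\mathbb R^n$, define
$$G=\mathrm{conv}\{\ell(x,f(x)):x\in X\},\qquad G^+=G+\rho\mathbb B,\qquad\Delta=\{(m,m,0):m\in\mathbb R^d\}.$$
The set $G^+$ lies in the box $P_0=[-1,2]^{2d}\times[-d-1,d+1]$. For a convex set $P$, let
$$\mathrm{core}(P)=\{\zeta\in P:\ \theta\zeta+(1-\theta)\zeta'\in\Delta\ \text{ for some }\zeta'\in P\}.$$
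We call $\zeta'$ a *partner* of $\zeta$. The core is convex, grows with $P$, and contains $P\cap\Delta$. If $P$ is a rational polytope, then so is its core, and (F1) computes it.

### B.1 Averaged trajectories lie in the core

**Lemma 7.** *For every $x\in f^{[s-1]}(X)$, the set $\mathrm{core}(G^+)^s$ contains a point within $O(\eta)$ of $\ell(x,f^{[s]}(x))$.*

*Proof.* Write $x=f^{[s-1]}(u)$ and $x_t=f^{[t]}(x)$. Among $u,f(u),\dots,f^{[s-1]}(u)$, at least $s/|\Gamma|$ terms have the same rounding. Let $k_1<k_2<\cdots$ be their times, and put $H=\{k_i-k_1\}\subseteq\{0,\dots,s-1\}$. For $h\in H$, the points $f^{[k_1+h]}(u)$ and $f^{[k_1]}(u)$ are within $\sqrt d\,\eta$. Applying $f^{[s-1-k_1+t]}$ gives
$$\|x_{t+h}-x_t\|\le\sqrt d\,\eta\qquad(h\in H,\ t\ge0). \tag{2}$$
For $0\le t<s$, define
$$\zeta_t=\frac1{|H|}\sum_{h\in H}\ell(x_{t+h},x_{t+h+1}).$$
These triples compose, and their product is $|H|^{-1}\sum_h\ell(x_h,x_{s+h})$. By (2), it is within $O(\eta)$ of $\ell(x_0,x_s)$.

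It remains to find a partner for each $\zeta_t$. Let $W=4d/\rho$, an integer at least $2s$. Telescoping gives
$$\mu:=\frac1W\sum_{i<W}\ell(x_i,x_{i+1})=(m,m,0)+e,$$
where $m$ is the mean of $x_0,\dots,x_{W-1}$ and
$$e=\frac1W\big(0,\ x_W-x_0,\ \|x_0\|^2-\|x_W\|^2\big),\qquad\|e\|\le\frac{2d}W=\frac\rho2.$$
Each term of $\theta\zeta_t$ has an index $t+h<W$ and weight $\theta/|H|\le\theta|\Gamma|/s=1/W$. Hence $(\mu-\theta\zeta_t)/(1-\theta)\in G$. Since $\theta\le1/2$, the point $(\mu-e-\theta\zeta_t)/(1-\theta)$ lies in $G^+$. It is a partner of $\zeta_t$. ∎

### B.2 The core is balanced

**Lemma 8.** *Let $P\supseteq G^+$ be a polytope, let $Z=\mathrm{core}(P)$, and let $c$ be the centroid of $P\cap\Delta$. Then $Z$ is $\kappa$-balanced at $c$. It contains a ball of radius $\rho$, and it contains $c+\kappa\rho\mathbb B$.*

*Proof.* Let $p$ be a fixed point of $f$ and $\hat p=(p,p,0)\in G\cap\Delta$. For $\|v\|\le\rho$, the point $\hat p+v$ has the partner $\hat p-\theta v/(1-\theta)$. So $\hat p+\rho\mathbb B\subseteq Z$, and $P\cap\Delta$ has dimension $d$.

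Take $\zeta\in Z$ with partner $\zeta'$, and put $a=\theta\zeta+(1-\theta)\zeta'\in P\cap\Delta$. Then $\zeta'\in Z$ too, with partner $(\theta\zeta+(1-2\theta)\zeta')/(1-\theta)$. By (F2), $a'=c-(a-c)/d$ lies in $P\cap\Delta\subseteq Z$. Therefore
$$c=\frac{\theta\zeta+(1-\theta)\zeta'+d\,a'}{d+1}=\kappa\zeta+(1-\kappa)\omega\qquad\text{for some }\omega\in Z.$$
The point $c-\kappa(\zeta-c)$ lies on the segment from $c$ to $\omega$, so it belongs to $Z$. Taking $\zeta=\hat p$ also gives $c+\kappa\rho\mathbb B=\kappa(\hat p+\rho\mathbb B)+(1-\kappa)\omega\subseteq Z$. ∎

### B.3 Learning the core

**Lemma 9.** *With $O((\beta\kappa)^{-n}\log(1/\rho))$ oracle calls at precision $\rho$, and in time $\mathrm{poly}(j,1/\eta)$, one can compute a polytope $P$ with $G^+\subseteq P\subseteq P_0$ such that, for $Z$ and $c$ as in Lemma 8,*
$$\mathrm{gap}\ge-8d\rho\quad\text{on}\quad K_0:=c+(1-\beta)(Z-c).$$

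*Proof.* Start with $P=P_0$. In each round, compute $Z$, $c$ and $K_0$, and minimize the gap on $K_0$ by (F1). Stop if the minimum is at least $-8d\rho$.

Otherwise let $\zeta$ be a minimizer. Round its first component, with error at most $\rho$, to a point $z\in[-1,2]^d$ of bit length $O(\log(1/\rho))$. Obtain $z'\in X$ with $\|z'-f(z)\|\le\rho$ from the oracle. The function
$$h(x,y,r)=\mathrm{gap}(x,y,r)+\|x-z\|^2-\|y-z'\|^2=r-2\langle x,z\rangle+2\langle y,z'\rangle+\|z\|^2-\|z'\|^2$$
is affine, with gradient of norm at most $5\sqrt d$. Add the inequality $h\ge-7d\rho$ to $P$.

*The inequality keeps $G^+$ and removes $\zeta$.* For $x\in X$, non-expansiveness gives
$$h(\ell(x,f(x)))\ge\|f(x)-f(z)\|^2-\|f(x)-z'\|^2\ge-2\sqrt d\,\rho .$$
So $h\ge-7\sqrt d\,\rho\ge-7d\rho$ on $G^+$. On the other hand, $h(\zeta)<-8d\rho+\rho^2\le-7d\rho$.

*The volume of the core decreases.* The set $S=(Z-c)\cap(c-Z)$ is symmetric about $0$, and contains $\kappa(Z-c)$ by Lemma 8. Since $\zeta\in K_0$, convexity gives $\zeta+\beta S\subseteq Z$. The new inequality fails at the center of $\zeta+\beta S$, hence on at least half of its volume. The new core lies in $Z$ and satisfies the inequality. Its volume is therefore at most $\big(1-\frac12(\beta\kappa)^n\big)\mathrm{vol}(Z)$.

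The core always lies in $P_0$ and contains a ball of radius $\rho$. This bounds the number of rounds. Every inequality has bit length $O(\log(1/\rho))$, so each round takes polynomial time. ∎

Since $1/(\beta\kappa)=O((j+1)\eta^{-(d+2)})$, the number of calls is as claimed in Proposition 5. The rest of the construction makes no calls.

### B.4 Squaring and thinning

Fix $Z$, $c=(m,m,0)$ and $K_0$ from Lemma 9. Translation by $c$ respects composition, so in this subsection we put the origin at $c$. Then
$$(\lambda A)\cdot(\lambda B)=\lambda(A\cdot B)\qquad\text{for every real }\lambda\ne0. \tag{3}$$
Taking $\lambda=-\kappa$ shows that every power $Z^u$ is $\kappa$-balanced at $0$. It contains $\kappa\rho\mathbb B$, because $(x,z,r)=(x,0,r)\cdot(0,0,0)\cdots(0,z,0)$. It lies in a ball of radius $O(u)$.

**Lemma 10 (Thinning).** *Let $A\subseteq\mathbb R^n$ be a rational polytope that is $\kappa/2$-balanced at $0$, with $(\kappa\rho/2)\mathbb B\subseteq A\subseteq O(s)\mathbb B$. In polynomial time one can compute a polytope $A'$ with $(1-\beta)^2A\subseteq A'\subseteq A$ that is the hull of $O((\beta\kappa)^{-n})$ points of bit length $O(\log(s/(\beta\kappa\rho)))$.*

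*Proof.* Choose vertices $v_1,\dots,v_n$ of $A$ maximizing $|\det(v_1,\dots,v_n)|$, and let $\Pi=\{\sum a_iv_i:|a_i|\le1\}$. Cramer's rule gives $A\subseteq\Pi$. The points $\pm(\kappa/2)v_i$ lie in $A$, so $\tau\Pi\subseteq\beta A$ for $\tau=\beta\kappa/(2n)$.

Let $\Lambda$ be the lattice generated by the vectors $\tau v_i$. Then $|A\cap\Lambda|\le(2/\tau+1)^n$. A point of $(1-\beta)A$ is in the hull of the corners of its lattice cell, and these corners lie in $(1-\beta)A+\beta A=A$. Hence $(1-\beta)A\subseteq\mathrm{conv}(A\cap\Lambda)$.

To control the bit length, replace each point of $(1-\beta)(A\cap\Lambda)$ by the $2^n$ corners of its cell in the grid $\tau\rho\,\mathbb Z^n$. The cell has diameter at most $\beta\kappa\rho/2$, so these corners also lie in $A$. Let $A'$ be their hull. ∎

For $i<j$, let $K_{i+1}$ be the thinning of $K_i\cdot K_i$. By (3) and induction,
$$(1-\beta)^{2i+1}Z^{2^i}\ \subseteq\ K_i\ \subseteq\ K_0^{\,2^i}\ \subseteq\ Z^{2^i}. \tag{4}$$
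Lemma 10 applies at each step. Indeed $(1-\beta)^{2j+1}\ge1-\eta\ge\frac12$, so $K_i\cdot K_i$ lies between $\frac12Z^{2^{i+1}}$ and $Z^{2^{i+1}}$. The size bounds in Lemma 10 do not depend on $i$, so the total time is polynomial.

### B.5 The table

Return to the original coordinates. Gaps add under composition, so Lemma 9 and (4) give
$$\mathrm{gap}\ge-8d\rho s=-8d\eta\quad\text{on }K_j. \tag{5}$$
Let $x\in f^{[s-1]}(X)$. Since $\mathrm{core}(G^+)\subseteq Z$, Lemma 7 gives a point of $Z^s$ within $O(\eta)$ of $\ell(x,f^{[s]}(x))$. This point is at distance $O(1)$ from $c$. Shrinking toward $c$ by the factor $(1-\beta)^{2j+1}$ moves it by $O(\eta)$ and, by (4), puts it in $K_j$. So there is a constant $C$, depending only on $d$, such that $\ell([x],[f^{[s]}(x)])$ is within $C\eta$ of $K_j$.

Define
$$R_s=\{(a,b)\in\Gamma\times\Gamma:\ \mathrm{dist}(\ell(a,b),K_j)\le C\eta\}.$$
This is computable by (F1), and (a) holds. For two pairs in $R_s$, the midpoint of $\ell(a,b)$ and $\ell(a',b')$ is within $C\eta$ of the convex set $K_j$. The gap is $O(1)$-Lipschitz on $[-1,2]^{2d}\times\mathbb R$, so by (5) it is at least $-O(\eta)$ at this midpoint. Identity (1) now gives (b). ∎

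## C Full proof of Proposition 6

Call a rational number, vector or matrix *short* if its bit length is $\mathrm{poly}(|N|)$. A polytope is short if its vertices are. The letter $E$ denotes a bound of the form $2^{\mathrm{poly}(|N|)}$, which may grow from line to line. A nonzero short number has absolute value at least $1/E$.

Write $x_t=N^{[t]}(x)$. It suffices to prove the proposition with $O(\delta)$ in place of $\delta$.

### C.1 A polytope on which $N$ is an isometry

**Lemma 11.** *There is a short polytope $P\subseteq X$ on which $N$ is an affine isometry, with a short fixed point $m$ in its relative interior, such that every trajectory satisfies*
$$\frac1T\sum_{t<T}\mathrm{dist}(x_t,P)\le\frac E{\sqrt T}\qquad\text{for all }T\ge1 .$$

*Proof.* The activation patterns cover $X$ by finitely many full-dimensional short polytopes, which we call cells. On each cell, $N(x)=Ax+b$ with $A,b$ short and $\|A\|\le1$. Some cell contains a fixed point, and hence a short fixed point $p$. Put
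$$D(x)=\|x-p\|^2-\|N(x)-p\|^2\ge0,\qquad Y=\{x\in X:D(x)=0\}.$$

*Step 1: an error bound.* On a cell, $D$ is quadratic and has a short minimizer $x^*$, by (F1). If $D(x^*)>0$, then $D\ge1/E$ on the cell. Otherwise
$$D(x)=\langle g,x-x^*\rangle+(x-x^*)^\top S(x-x^*),$$
where $g$ is short and $S=I-A^\top A$ satisfies $0\preceq S\preceq I$. Both terms are nonnegative on the cell. So there $Y$ is cut out by $\langle g,x-x^*\rangle=0$ and $S(x-x^*)=0$. A point $x$ of the cell violates these equations by at most $\max(D(x),\sqrt{D(x)})$.

Thus $Y$ is a finite union of short polytopes. Since $D\le d$, (F3) gives, in both cases,
$$\mathrm{dist}(x,Y)\le E\sqrt{D(x)}. \tag{6}$$

*Step 2: the polytope.* The set $K=\mathrm{conv}\{(y,N(y)):y\in Y\}$ is a short polytope. Its intersection $K_\Delta$ with the diagonal of $\mathbb R^d\times\mathbb R^d$ contains $(p,p)$. Choose a short point $(m,m)$ in the relative interior of $K_\Delta$. Let $F$ be the face of $K$ having $(m,m)$ in its relative interior. Then $K_\Delta\subseteq F$.

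Write $(m,m)=\sum_i\alpha_i(v_i,N(v_i))$ as a convex combination of all vertices of $F$, with every $\alpha_i>0$. The families $(v_i)$ and $(N(v_i))$ have the same mean. They also have the same variance, since $D(v_i)=0$. Hence
$$\sum_{i,k}\alpha_i\alpha_k\big(\|v_i-v_k\|^2-\|N(v_i)-N(v_k)\|^2\big)=0 .$$
All terms are nonnegative, so all vanish. There is therefore an affine isometry $J$, defined on the affine hull of the $v_i$, with $Jv_i=N(v_i)$.

Let $P=\mathrm{conv}\{v_i\}$. For a convex combination $x=\sum\gamma_iv_i$, non-expansiveness gives
$$\|N(x)-Jx\|^2=\sum_i\gamma_i\big(\|N(x)-Jv_i\|^2-\|Jx-Jv_i\|^2\big)\le0 .$$
So $N=J$ on $P$. The point $m$ is fixed and lies in the relative interior of $P$.

*Step 3: trajectories approach $P$.* The sum $\sum_tD(x_t)$ telescopes and is at most $d$. By (6) and Cauchy–Schwarz, there are points $w_t\in K$ whose average distance to $(x_t,x_{t+1})$, over $t<T$, is at most $E/\sqrt T$. The mean of the pairs $(x_t,x_{t+1})$ is within $\sqrt d/T$ of the diagonal. By (F3), the mean $\bar w$ of the $w_t$ is therefore within $E/\sqrt T$ of $K_\Delta\subseteq F$.

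Let $h$ be a short affine function that is nonnegative on $K$ and vanishes there exactly on $F$. One can take a sum of at most $2d$ facet inequalities, or $h=0$ if $F=K$. Every vertex outside $F$ has $h\ge1/E$, so $\mathrm{dist}(w,F)\le E\,h(w)$ on $K$. The average of $h(w_t)$ is $h(\bar w)\le E/\sqrt T$. Projecting onto the first $d$ coordinates proves the lemma. ∎

### C.2 Rational rotations fill their orbits in exponential time

**Lemma 12.** *Let $A$ be a short $d\times d$ matrix with $\|A\|\le1$, and let $\lambda_1,\dots,\lambda_r$ be its distinct eigenvalues of modulus $1$. There is an integer $W=2^{\mathrm{poly}(|N|,1/\delta)}$ such that, for every $t\ge0$, some $0\le k<W$ satisfies $|\lambda_i^t-\lambda_i^k|\le\delta/d$ for all $i$.*

*Proof.* Choose an integer $M=\mathrm{poly}(1/\delta)$ with $(1-\delta^2/(4d^2))^M<\frac12(2M+1)^{-d}$. On the $r$-dimensional torus, let
$$\Phi(u)=\prod_i\Big|\frac{1+u_i}2\Big|^{2M}=\prod_i\Big(1-\frac{|1-u_i|^2}4\Big)^M=\sum_{\|\nu\|_\infty\le M}c_\nu u^\nu .$$
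The coefficients $c_\nu$ are nonnegative and sum to $1$, and $c_0\ge(2M+1)^{-d}$.

Let $q\le E$ be a common denominator of the entries of $A$. Since $\lambda_i^{-1}=\overline{\lambda_i}$, each $\lambda^\nu$ is a product of at most $dM$ eigenvalues of $A$. So $q^{dM}(\lambda^\nu-1)$ is an algebraic integer of degree at most $d!$, all of whose conjugates have modulus at most $2q^{dM}$. Taking its norm shows that either $\lambda^\nu=1$ or $|\lambda^\nu-1|\ge g:=(2q^{dM})^{-d!}$.

Average $\Phi(\lambda_1^{k-t},\dots,\lambda_r^{k-t})$ over $0\le k<W$. A term with $\lambda^\nu=1$ contributes $c_\nu$. Any other term has modulus at most $2c_\nu/(Wg)$. For $W\ge4(2M+1)^d/g$, the average is thus at least $\frac12(2M+1)^{-d}$. Some $k$ attains at least this value, and by the choice of $M$ it has the required property. ∎

### C.3 Shadowing by an exact orbit

Put the origin at $m$. Let $A$ be the orthogonal projection onto $\mathrm{span}(P)$ followed by $J$. This is a short matrix with $\|A\|\le1$, and it agrees with $N$ on $P$. Take $W>d$ as in Lemma 12.

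*Step 1: a long visit near $P$.* Let $0<\omega\le1$. Apply Lemma 11 with $T^*=W\lceil(EW/\omega)^2\rceil$, and split the time into windows of length $W$. In some window $[t_0,t_0+W)\subseteq[0,T^*)$, every $x_t$ is within $\omega$ of $P$. For $t$ in this window,
$$\|x_{t+1}-Ax_t\|\le2\omega,\qquad\|x_{t+1}\|\ge\|x_t\|-2\omega .$$
Consequently $\|x_{t_0+k}-A^kx_{t_0}\|\le2k\omega$ for $k\le W$, and $\|A^dx_{t_0}\|\ge\|x_{t_0}\|-4d\omega$.

*Step 2: a nearby rotation.* The subspaces $V_k=\{v:\|A^kv\|=\|v\|\}$ decrease and satisfy $V_{k+1}=V_1\cap A^{-1}(V_k)$. They therefore stabilize at $V:=V_d$. The matrix $A$ acts orthogonally on $V$, and $V\subseteq V_1=\mathrm{span}(P)$.

Now $V$ is the kernel of the short matrix $I-(A^d)^\top A^d$. By Step 1 and (F3), some $z\in V$ is within $E\sqrt\omega$ of $x_{t_0}$. Hence $\mathrm{dist}(A^kz,P)\le EW\sqrt\omega$ for $k<W$. The polytope $P$ contains the ball of radius $1/E$ about $0$ in its span. For a suitable $\omega=2^{-\mathrm{poly}(|N|,1/\delta)}$ we therefore have
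$$\|z-x_{t_0}\|\le\delta,\qquad A^kz\in(1+\delta)P\quad(0\le k<W). \tag{7}$$
This choice gives $T^*=2^{\mathrm{poly}(|N|,1/\delta)}$.

*Step 3: an orbit that stays in $P$.* Let $\bar z$ be the orthogonal projection of $z$ onto the fixed space of $A$, and set
$$z'=\frac{(1-\delta)z+\delta\bar z}{1+\delta}.$$
We claim that $A^tz'\in P$ for all $t\ge0$. Let $\varphi$ be a linear form with $\varphi\le1$ on $P$, and write
$$a_t=\varphi(A^tz)=\bar a+\sum_{\lambda_i\ne1}b_i\lambda_i^t,\qquad\bar a=\varphi(\bar z),\qquad a^*=\sup_ta_t .$$
The number $-b_i$ is the limiting average of $(a^*-a_t)\lambda_i^{-t}$, so $|b_i|\le a^*-\bar a$. Lemma 12 and (7) then give $a^*\le1+\delta+\delta(a^*-\bar a)$. It follows that
$$\varphi(A^tz')\le\frac{(1-\delta)a^*+\delta\bar a}{1+\delta}\le1 .$$
These forms $\varphi$ define $P$ within its span, which proves the claim.

*Conclusion.* We have $N^{[t]}(z')=A^tz'$ for all $t$, and $\|z'-x_{t_0}\|=O(\delta)$. By non-expansiveness, $\|x_{t_0+t}-A^tz'\|=O(\delta)$ for all $t\ge0$. Given $t$, take $k<W$ from Lemma 12. Then $\|A^tz'-A^kz'\|=O(\delta)$, so $\|x_{t_0+t}-x_{t_0+k}\|=O(\delta)$, with $t_0+k<T^*$. Times before $t_0$ need no replacement. ∎

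## D Proof of Theorem 4

### D.1 No margin

Bournez, Cohen and Wurm (2026) prove that exact reachability for width-$4$ ReLU networks $N$ on $[0,1]^4$ is NEXP-hard for binary $T$ and undecidable for $T=\infty$.

Given such a network, carry an extra coordinate $u$ through every layer and replace each bias $b$ by $bu$. The new network has no biases and maps $(ux,u)$ to $(uN(x),u)$ for $u>0$. Multiply each matrix by a rational in $(0,\frac12]$ that brings its spectral norm to at most $\frac12$. This multiplies the output by some $\mu\in(0,\frac12]$. Finally, append the clamp.

The result is normalized, $\frac12$-Lipschitz and of width $5$. Its trajectory from $(x,1)$ is $\mu^t(N^{[t]}(x),1)$. Replace Init by $\mathrm{Init}\times\{1\}$, and replace $\mathrm{Acc}=\{Bx\le b\}$ by $\{(x,u)\in[0,1]^5:Bx\le bu\}$. This preserves reachability at every time. ∎

### D.2 Slight expansion

We use the universal network of Siegelmann and Sontag (1995). It has rational weights and a saturated-linear activation, so it is a ReLU network on a cube. From a rational initial state computable from a word $w$, one coordinate, say $x_1$, stays $0$ forever if a universal machine does not halt on $w$, and is positive at some time otherwise.

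The transformation of D.1 normalizes this network and preserves that property. Add a coordinate $z$, initially $0$, with the update
$$z\leftarrow\min\{1,\ (1+\gamma/2)z+(\gamma/2)x_1\}.$$
This takes one extra first layer, of norm at most $1+\gamma$. The remaining layers carry $z$ and clamp it, and have norm at most $1$. If the machine halts, $z$ becomes positive and then grows to $1$. Otherwise $z$ stays $0$. Take $\mathrm{Acc}=\{z=1\}$. ∎

### D.3 Binary margin

For membership in PSPACE, enumerate the points near Init of a fine grid, and simulate from each with rounding error at most $\delta/(10T)$ per step. The errors only add.

For hardness, we use the following consequence of Barrington's construction (Cai and Furst, 1991). For each language in PSPACE and each word $w$, there are permutations $\sigma_i\in S_5$, for $0\le i<2^m$ with $m=\mathrm{poly}(|w|)$, computable from $(w,i)$ in polynomial time. Their product is a $5$-cycle if $w$ is in the language, and the identity otherwise. Splitting each into $16$ factors, we may assume that every $\sigma_i$ is the identity or an adjacent transposition.

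We need conditional swaps that lose almost no amplitude. We perform a swap as a slow rotation, and block it by repeatedly erasing one coordinate, as in the Zeno effect (Misra and Sudarshan, 1977). The conclusion is analogous to the theorem of Kawamura (2010) on Lipschitz ODEs.

*Conditional swaps.* Let $y=(c,a)\in\mathbb R^5\times\mathbb R^4$ and $u_k=e_k-e_{k+1}$. The map
$$S(c,a)=\Big(-\sum_ka_ku_k,\ (\langle u_k,c\rangle)_{k\le4}\Big)$$
is skew-symmetric, with $\|S\|\le2$. Let $Q$ be a power of two, and choose a rational $\vartheta$ with $|\sqrt2\,\vartheta-\pi/Q|\le Q^{-2}$. Then $B=(I+\vartheta S)/(1+2\vartheta^2)$ has norm at most $1$.

Phase $i$ consists of $Q$ steps. Each step applies $B$ and then erases every $a_k$ for which $\sigma_i\ne(k\ \,k{+}1)$. Start a phase at $(c,0)$, and ignore the scalar factor $(1+2\vartheta^2)^{-Q}=1-O(1/Q)$. If $\sigma_i$ is the identity, nothing moves. If $\sigma_i=(k\ \,k{+}1)$, each step multiplies the complex number $\langle u_k,c\rangle/\sqrt2+\mathrm ia_k$ by $1+\mathrm i\sqrt2\,\vartheta$, and fixes the part of $c$ orthogonal to $u_k$.

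Since $(1+\mathrm i\sqrt2\,\vartheta)^Q=-1+O(1/Q)$, the phase maps $(c,0)$ to within $O(\|c\|/Q)$ of $(\sigma_ic,0)$. All steps are non-expansive, so these errors add. Take $Q$ to be a large constant times $2^m$, put $T=2^mQ$, and start at $(e_1,0)$. Then $\|y\|\le1$ throughout. At time $T$ we have $|c_1|\le0.1$ if $w$ is in the language, and $c_1\ge0.9$ otherwise.

*The clock.* A tenth coordinate $\tau$ should take the values $\tau_t=(2t+1)/(4T)$. There is a ReLU network $g$ of polynomial size such that, whenever $t<T$ and $|\tau-\tau_t|\le1/(8T)$,
$$g_k(\tau)=\begin{cases}\ \ 1&\text{if }\sigma_{\lfloor t/Q\rfloor}=(k\ \,k{+}1),\\-1&\text{otherwise.}\end{cases}$$
It extracts the bits of $t$ with steep ramps and evaluates a Boolean circuit. Rescaling its layers gives a normalized network computing $g/\Lambda$, for an integer $\Lambda=2^{\mathrm{poly}(|w|)}$.

*The network.* Let $1/\gamma$ be a large integer and $\alpha=\gamma^2/\Lambda$. Store each coordinate $y_i$ as $\frac12+\alpha y_i$, so that it passes unchanged through ReLU layers. One iteration performs three operations.

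1. Copy $\gamma\tau$ into a separate block, and compute $U=\gamma g(\tau)/\Lambda$ there.
2. Apply $B$ to $y$, and add $1/(2T)$ to $\tau$.
3. Replace $\alpha a_k$ by $\mathrm{ReLU}(\alpha a_k+\gamma U_k)-\gamma\,\mathrm{ReLU}(U_k)$. Since $|a_k|\le1$, this equals $\alpha a_k$ if $g_k=1$, and $0$ if $g_k=-1$.

Each weight matrix is block diagonal with norm at most $1$, plus a coupling of norm at most $\gamma$. The number $D$ of matrices does not depend on $\gamma$. Divide each matrix by $1+\gamma$ and the $i$-th bias by $(1+\gamma)^i$. This normalizes the network and multiplies its output by $\lambda=(1+\gamma)^{-D}$. Restore the offsets $\frac12$ through the last bias, and append the clamp.

The only change is that $\tau$ and $y$ are multiplied by $\lambda$ at every step. For $\gamma=1/(100DT^2)$, the clock stays within $1/(8T)$ of $\tau_t$ up to time $T$, and $\lambda^T\ge0.99$.

Let Init be the starting point, let $\mathrm{Acc}=\{\tau\ge\tau_T-1/(8T),\ c_1\le1/4\}$, and let $\delta=\alpha/8$. Before time $T$, the state is at distance at least $1/(4T)>2\delta$ from Acc. At time $T$, it lies in Acc if $w$ is in the language. Otherwise it is at distance at least $\alpha/2>2\delta$. ∎

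### D.4 Dimension

Let $d=2k$, let $q\ge2$ be an integer, and put $T=q^k$. Place the origin at the center of the cube. Let $U$ rotate the $i$-th coordinate plane by $2\pi/q^i$, for $1\le i\le k$. Let $p_0$ have the component $(1/(2k),0)$ in every plane. Put $p_t=U^tp_0$ and $R=\|p_0\|\le\frac12$.

For distinct $t,t'<T$, take the least $i$ such that $q^i$ does not divide $t-t'$. In the $i$-th plane, the angle between $p_t$ and $p_{t'}$ is a nonzero multiple of $2\pi/q$ modulo $2\pi$. Hence $\|p_t-p_{t'}\|\ge2r$, where $r=1/(kq)$.

Let $H_t=\{x:\langle x,p_t\rangle\le R^2-r^2/2\}$. This half-space contains $0$. A point of $R\mathbb B$ outside $H_t$ is at distance less than $r$ from $p_t$, so the caps $R\mathbb B\setminus H_t$ are disjoint. Writing $\Pi_A$ for the projection onto a convex set $A$, define non-expansive self-maps of the cube by
$$f=U\circ\Pi_{R\mathbb B},\qquad f_t=U\circ\Pi_{H_t}\circ\Pi_{R\mathbb B}\quad(t<T).$$
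At any point, at most one $f_t$ differs from $f$. An algorithm making fewer than $T$ calls to $f$ therefore receives answers that are also valid for some $f_t$.

Under both maps, the trajectory of $p_0$ reaches $p_t$ at time $t$. At time $t+1\le T$, the two trajectories differ by $\mathrm{dist}(p_t,H_t)=r^2/(2R)\ge r^2$. No prediction is within $\varepsilon=r^2/3$ of both. Finally, $T=q^k=\Theta(\varepsilon^{-d/4})$. ∎
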